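\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Eb}{\mathcal{E}}
\newcommand{\KL}{\mathbb{D}_{KL}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\co}{\mathrm{co}}
\newcommand{\ev}[1]{\langle #1\rangle}
\allowdisplaybreaks
\title{\LARGE \bf Classical, Tensor-Product and Commuting-Operator Observers\\ Can Have Three Different Error Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two observers collect i.i.d.\ data from finite alphabets and must decide between two known joint distributions. They exchange classical messages at rate $R$, in any number of rounds. They may also share a resource that is independent of the data and the hypothesis. The resource is described by a classical probability space, by a tensor product of Hilbert spaces, or by two commuting algebras on one Hilbert space. We prove the following: (i) for every $R>0$ there are strictly positive distributions whose optimal Stein exponents in the three models are all different, and at $R=\log 3$ the same holds for the exponent of the Bayesian probability of error; (ii) at $R=0$ the three models have equal exponents for all strictly positive distributions; (iii) the tensor-product Stein exponent at $R=\log 3$ is not a computable function of the distributions. Results (i) and (iii) use the theorem $\mathrm{MIP}^*=\mathrm{RE}$ and a new converse. For distributions built from a graph, the converse turns any test that nearly meets a universal bound into a nearly perfect strategy for the 3-coloring game of the graph.
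\end{abstract}

\section{Introduction}
\subsection{Motivation}
In decentralized detection \cite{tenney}, each observer holds part of the data and communication is limited. The usual theory places everything the observers share on one probability space. Raghavan and Baras \cite{rb} question this starting point. They study two observers who build their own probability spaces and test a hypothesis together, and they compare schemes by the rate of decay of the probability of error. They also suggest that such systems may call for probability models of von Neumann type, and they point to Tsirelson's problem \cite{sw} as the analogous question in quantum theory.

Tsirelson's problem compares two descriptions of separated observers. In the first, each observer acts on one factor of a tensor product. In the second, both act on one Hilbert space through operators that commute. Ji, Natarajan, Vidick, Wright and Yuen \cite{mip} proved that the second description allows correlations which the first cannot approximate.

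It does not follow that the choice of model matters for inference. An error exponent is optimized over long blocks of data. The observers may communicate at a positive rate, and they need only produce one bit at the end. Any of these features could erase a difference between single experiments without communication. We show that the difference survives at every positive rate. For strictly positive distributions it disappears at rate zero.

\subsection{Literature Survey}
In \cite{ac} and \cite{han}, the Stein exponent is studied under a constraint on the communication rate. Interactive versions are considered in \cite{kpd}. In \cite{sp}, it is shown that at rate zero, under a positivity assumption, classical observers cannot improve on tests based on their empirical marginals. The corresponding result when both errors decay exponentially is in \cite{ha}. In \cite{shcb}, the zero-rate problem is studied when the hypotheses themselves are quantum states. In \cite{jnl}, shared entanglement is used to improve hypothesis testing under a local privacy constraint.

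In \cite{wits}, zero-error coding with side information is reduced to graph coloring. Coloring by entangled players is studied in \cite{cmnsw}, and in \cite{bblps} entanglement is shown to lower zero-error coding rates. In \cite{harris}, every synchronous game is reduced to a 3-coloring game. The work closest in spirit to ours is \cite{lals}, where games are embedded in multiple access channels to obtain entanglement advantages and undecidability for capacity regions. In that construction the channel checks the answers, and the players cannot talk to each other. In our problem nothing checks the answers, and the players may exchange a linear number of bits. Connections between games and one-shot communication problems are studied in \cite{lalonde}. We know of no earlier separation of the two Hilbert space models by an error exponent.

\subsection{Problem Description}
We give the suggestion in \cite{rb} an operational meaning. The data and the messages are classical, and the two distributions are known, as they would be after an ideal learning phase. Only the description of the shared resource varies. We ask whether the best rate of decay of the error depends on that description.

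\section{Problem Formulation and Contributions}
\subsection{Problem Set Up}
\begin{enumerate}
\item Under hypothesis $h\in\{0,1\}$, the pairs $(Y_i,Z_i)$ are i.i.d.\ with distribution $f_h$ on a finite set $S_1\times S_2$, and $\KL(f_0\|f_1)<\infty$. Observer 1 sees $Y_i$ and Observer 2 sees $Z_i$. The marginals of a distribution $g$ are $g^1,g^2$. A distribution evaluated on a sequence means the product distribution. Logarithms are natural.
\item A \emph{resource} consists of a Hilbert space $\Hs$, two commuting von Neumann algebras $\M_1,\M_2$ on it, and a unit vector $\psi$. We write $\ev{X}=\langle\psi,X\psi\rangle$. A \emph{measurement} is a finite family of positive operators with sum $1$.
\item There are three \emph{models} $t$. In the classical model, $t=\cl$, both algebras are commutative. In the tensor-product model, $t=\otimes$, we have $\Hs=\Hs_1\otimes\Hs_2$ and $\M_i$ acts on $\Hs_i$. In the commuting-operator model, $t=\co$, there is no further condition. Dimensions are unrestricted.
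\item A \emph{protocol} on $n$ samples consists of a resource and a finite rooted tree. Each internal node belongs to one observer. Its owner $i$ applies operators $V_j\in\M_i$ with $\sum_jV_j^*V_j=1$, which may depend on all $n$ of its observations, and announces the outcome $j$. This selects the next node. Each leaf, or \emph{transcript}, is labeled with a decision.
\item We write $T_n$ for the number of transcripts, $\alpha_n$ for the probability of deciding $1$ under $f_0$, and $\beta_n$ for the probability of deciding $0$ under $f_1$. A sequence of protocols, indexed by an infinite set of $n$, has \emph{rate} $R$ if $\limsup n^{-1}\log T_n\le R$.
\end{enumerate}
The Stein exponent and the Bayesian exponent are
\begin{align*}
\theta_t(R)&=\sup_{\alpha_n\to0}\ \liminf -\tfrac1n\log\beta_n,\\
\Eb_t(R)&=\sup\ \liminf -\tfrac1n\log(\alpha_n+\beta_n),
\end{align*}
where the suprema are over sequences of rate $R$ in model $t$. Clearly $\Eb_t\le\theta_t$. Each model is closed under tensor products of resources. Each also contains finite shared randomness, given by a vector $\sum_\omega\sqrt{\pi(\omega)}\,e_\omega\otimes e_\omega$ with diagonal algebras. A classical protocol is a finite mixture of deterministic ones. Hence $\theta_\cl\le\theta_\otimes\le\theta_\co$, and likewise for $\Eb$.

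\subsection{Problems}
\begin{problem}\label{p1}
The Model Problem: Find the rates $R$ at which $\theta_\cl(R)$, $\theta_\otimes(R)$ and $\theta_\co(R)$ can differ for strictly positive $f_0,f_1$.
\end{problem}
\begin{problem}\label{p2}
The Computation Problem: Decide whether $\theta_\otimes$ can be computed from $f_0,f_1$ to any prescribed accuracy.
\end{problem}

\subsection{Contributions: Algorithms}
We use two algorithms. Algorithm-A is the known exchange of empirical marginals. In Algorithm-B, Observer 1 sends one ternary symbol per sample, and the test counts how often it agrees with a symbol computed by Observer 2. This adapts the coloring schemes of \cite{wits,bblps}. Our main work is in the converses, which cover all interactive protocols.

\subsection{Contributions: Analysis and Key Ideas}
The answer to Problem \ref{p1} is that the models can differ exactly when $R>0$ (Theorems \ref{zero} and \ref{sep}). The answer to Problem \ref{p2} is negative (Theorem \ref{uncomp}). The separation and the uncomputability both follow from Theorem \ref{color}, which bounds the exponents from above and below by the loss in a coloring game. The key ideas are as follows.
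\begin{itemize}
\item The probability of a transcript is a polynomial in the joint distribution. In every model it is bounded on complex discs of matrices with fixed marginals. At rate zero, analytic continuation therefore replaces the blowing-up lemma used in \cite{sp}.
\item At rate $\log3$, removing the communication by guessing the transcript costs a factor $3^{-n}$. This is far more than a parallel repetition bound can absorb. We include a uniform ternary \emph{mask} in each observation and later read the masks as answers in a game. Summing over them recovers the factor $3^n$.
\item The operators of one transcript do not form measurements, and normalizing them can destroy the orthogonality on which the test relies. We show that the normalized operators still have a large overlap with the original ones. This is enough to produce a good strategy for many copies of the game.
\end{itemize}
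Section \ref{algs} describes the algorithms and Section \ref{analysis} analyzes them. Section \ref{concl} lists open questions. The converse part of Theorem \ref{color} is proved in the Appendix.

\section{Algorithms}\label{algs}
\subsection{Algorithm-A: Exchange of Empirical Marginals}
For distributions $p_1$ on $S_1$ and $p_2$ on $S_2$, let
\[
I_h(p_1,p_2)=\min\{\KL(g\|f_h):g^1=p_1,\ g^2=p_2\}.
\]
The observers announce their empirical distributions, which takes rate zero. For the Stein problem, they decide $0$ if these are within $n^{-1/3}$ of $f_0^1$ and $f_0^2$. For the Bayesian problem, they choose an $h$ minimizing $I_h$ at the announced pair. For strictly positive $f_0,f_1$, the method of types \cite{han,ha} gives the respective exponents
\[
\theta^0=I_1(f_0^1,f_0^2),\qquad \Eb^0=\min_{p_1,p_2}\max_h I_h(p_1,p_2).
\]

\subsection{Algorithm-B: Exchange of Masked Colors}
\subsubsection{The Coloring Game}
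Let $G$ be a finite simple graph with vertex set $X$. Let $p$ be a strictly positive distribution on $X$, and put $q=1/\min_xp(x)$. Two players receive independent vertices $x,x'\sim p$ and, without communicating, answer with colors $c,c'\in\mathbb Z_3$. They \emph{lose} if $x=x'$ and $c\ne c'$, or if $x,x'$ are adjacent and $c=c'$.

A \emph{strategy} is a resource with measurements $(M^x_c)_c$ in $\M_1$ and $(N^{x'}_{c'})_{c'}$ in $\M_2$. The answers have distribution $\ev{M^x_cN^{x'}_{c'}}$. The strategy is \emph{synchronous} if $c=c'$ almost surely whenever $x=x'$, and \emph{perfect} if it never loses. Let $\varepsilon_t$ be the infimum of the losing probability in model $t$. Let $\bar\varepsilon_t$ be the same infimum over synchronous strategies.

\subsubsection{The Distributions}
\begin{definition}
Let $K\ge2$ and $S_1=S_2=X\times\mathbb Z_3$. For $y=(x,a)$ and $z=(x',b)$, put
\[
W(y,z)=\begin{cases}K,&x=x',\ a\ne b,\\ 2,&x,x'\text{ adjacent},\ a=b,\\ 1,&\text{otherwise.}\end{cases}
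\]
The \emph{coloring pair} of $(G,p,K)$ is
\[
f_0(y,z)=\frac{p(x)}{3}\,\mathbf 1\{y=z\},\quad
f_1(y,z)=\frac{p(x)p(x')W(y,z)}{9C},
\]
where $C$ is the normalizing constant. We set $\Lambda=\log(3C)$.
\end{definition}

\subsubsection{The Test}
Fix a strategy, and use a fresh copy of its resource for each sample.
\begin{enumerate}
\item Observer 1 sees $(x,a)$, obtains a color $c$ for $x$, and sends $c-a$.
\item Observer 2 sees $(x',b)$, obtains a color $c'$ for $x'$, and records an \emph{agreement} if $c'-b=c-a$.
\item After $n$ samples, Observer 2 applies the maximum likelihood test to the record of agreements and announces the result.
\end{enumerate}
There are $2\cdot3^n$ transcripts. Let $\sigma$ be the probability of a disagreement under $f_0$, and $\pi$ the probability of an agreement under $f_1$. By Chernoff's theorem \cite{ct},
\begin{equation}\label{chernoff}
\Eb_t(\log3)\ge\sup_{0<s<1}-\log\big[(1-\sigma)^{1-s}\pi^s+\sigma^{1-s}(1-\pi)^s\big].
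\end{equation}
The right side is lower semicontinuous in $(\sigma,\pi)$, and it equals $-\log\pi$ when $\sigma=0$.

\section{Analysis of The Algorithms}\label{analysis}
\subsection{The Probability of a Transcript}
Fix a transcript. Since the algebras commute, the operators along its path can be grouped by observer. Its probability given $y\in S_1^n$ and $z\in S_2^n$ is therefore $\ev{A_yB_z}$, where $A_y\in\M_1$, $B_z\in\M_2$ and $0\le A_y,B_z\le1$. For any complex function $g$ on $S_1\times S_2$, define
\[
\Phi(g)=\sum_{y,z}\ev{A_yB_z}\prod_{i=1}^ng(y_i,z_i).
\]
\begin{lemma}\label{prod}
If $g$ is a distribution, then $\Phi(g)^2\le\Phi(g^1\otimes g^2)$.
\end{lemma}
\begin{proof}
Put $A=\sum_yg^1(y)A_y$ and $B=\sum_zg^2(z)B_z$. We have $A_yB_z\le A_y^{1/2}B_z^{1/2}$. Apply Lemma \ref{ops}(a) to the families $g(y,z)A_y$ and $g(y,z)B_z$. This gives $\Phi(g)\le\ev{(AB)^{1/2}}\le\ev{AB}^{1/2}$.
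\end{proof}

\subsection{Algorithm-A: Optimality in All Three Models}
\begin{lemma}\label{cont}
Let $f,g$ be distributions on $S_1\times S_2$ with $f>0$, and let $\eta>0$. There is a finite $c=c(f,g,\eta)$ such that, for every $n$ and every transcript in any model,
\[
\Phi(f)\ge e^{-n(\KL(g\|f)+\eta)}\,\Phi(g^1\otimes g^2)^c .
\]
\end{lemma}
\begin{proof}
For $\zeta\in\mathbb C$, put $g_\zeta=(1-\zeta)g^1\otimes g^2+\zeta g$. On the supports of $g^1$ and $g^2$, define the matrix
\[
Q_\zeta(y,z)=g_\zeta(y,z)/\sqrt{g^1(y)g^2(z)} .
\]
The Cauchy--Schwarz inequality gives $\|Q_1\|\le1$. The matrix $Q_1$ maps $\sqrt{g^2}$ to $\sqrt{g^1}$, and its transpose maps $\sqrt{g^1}$ to $\sqrt{g^2}$. Splitting off these unit vectors, we get $Q_\zeta=1\oplus\zeta Q'$ with $\|Q'\|\le1$. Now
\[
\Phi(g_\zeta)=\sum_{y,z}Q_\zeta^{\otimes n}(y,z)\big\langle\sqrt{g^1(y)}A_y\psi,\sqrt{g^2(z)}B_z\psi\big\rangle,
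\]
and each of the two families of vectors has total squared norm at most $1$. So the polynomial $\Phi(g_\zeta)$ has modulus at most $1$ for $|\zeta|\le1$.

Let $D_r$ be the R\'enyi divergence of order $r$. Since $f>0$, we can choose $r>1$ and a nondegenerate closed interval $J\subset(0,1)$ such that $D_r(g_\zeta\|f)\le\KL(g\|f)+\eta$ for $\zeta\in J$. Let $\omega>0$ be the harmonic measure of $J$, seen from $0$, in the unit disc slit along $J$. The two-constants theorem \cite{ransford} gives
\[
\Phi(g^1\otimes g^2)\le\big(\max_{\zeta\in J}\Phi(g_\zeta)\big)^\omega .
\]
For $\zeta\in J$, H\"older's inequality and $0\le\ev{A_yB_z}\le1$ give
\[
\Phi(g_\zeta)^{r/(r-1)}\le e^{nD_r(g_\zeta\|f)}\Phi(f).
\]
Take $c=r/((r-1)\omega)$.
\end{proof}

\begin{theorem}\label{zero}
If $f_0$ and $f_1$ are strictly positive, then in each of the three models
\[
\theta_t(0)=\lim_{R\downarrow0}\theta_t(R)=\theta^0,\qquad
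\Eb_t(0)=\lim_{R\downarrow0}\Eb_t(R)=\Eb^0 .
\]
\end{theorem}
\begin{proof}
Algorithm-A gives the lower bounds.

If $\alpha_n\le1/2$, some transcript labeled $0$ has $\Phi(f_0)\ge1/(2T_n)$. Apply Lemma \ref{prod} to $f_0$, and then Lemma \ref{cont} with $f=f_1$ and a $g$ attaining $\theta^0$. We obtain $\beta_n\ge e^{-n(\theta^0+\eta)}(2T_n)^{-2c}$. Thus $\theta_t(R)\le\theta^0+\eta+2cR$.

Next let $p_1,p_2$ attain $\Eb^0$. Some transcript has $\Phi(p_1\otimes p_2)\ge1/T_n$. It is an error under one of the hypotheses, say $h$. Apply Lemma \ref{cont} with $f=f_h$ and a $g$ attaining $I_h(p_1,p_2)$. With $c$ the larger of the constants for $h=0,1$, we obtain $\Eb_t(R)\le\Eb^0+\eta+cR$.

In both bounds, let $R\downarrow0$ and then $\eta\downarrow0$.
\end{proof}

\begin{remark}
Theorem \ref{zero} depends on the Hilbert space structure. With arbitrary non-signaling correlations, one bit suffices to compute any Boolean function \cite{vandam}, including the centralized test.
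\end{remark}

\subsection{Algorithm-B: Exponents and Colorings}
\begin{theorem}\label{color}
Consider the coloring pair of $(G,p,K)$ in any of the three models.

(a) We have
\[
\Lambda-\bar\varepsilon_t\le\Eb_t(\log3)\le\theta_t(\log3)\le\Lambda .
\]
If $\varepsilon_t=0$, both exponents equal $\Lambda$.

(b) Let $0<\varepsilon\le\varepsilon_t$ and $\gamma=\varepsilon^2/10^4$. If $K\ge(2/\gamma)^{q/\gamma}$, then
\[
\theta_t(\log3)\le\Lambda-\gamma .
\]
\end{theorem}
\begin{proof}[Proof of (a)]
Run Algorithm-B with a strategy that loses with probability $e$. Then $\sigma\le qe$. An agreement means that $a-b=c-c'$, and $W$ depends on $a,b$ only through $a-b$. Hence
\[
\pi=\frac{\E\,W((x,c),(x',c'))}{3C}\le\frac{1+e+K\sigma}{3C},
\]
where the expectation refers to the coloring game. A synchronous strategy has $\sigma=0$, so \eqref{chernoff} gives $\Eb_t(\log 3)\ge\Lambda-e$. If $\varepsilon_t=0$, we let $e\to0$ and use lower semicontinuity in \eqref{chernoff}.

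For the upper bound, note that $f_1\ge C^{-1}f_0^1\otimes f_0^2$. Sum over the transcripts $\tau$ labeled $0$, and use Lemma \ref{prod} and Cauchy--Schwarz:
\[
\beta_n\ge C^{-n}\sum_\tau\Phi_\tau(f_0)^2\ge\frac{(1-\alpha_n)^2}{C^nT_n}.\qedhere
\]
\end{proof}
Part (b) is proved in the Appendix.

\subsection{Change of Rate and Addition of Noise}
We use three operations on a pair $(f_0,f_1)$. Its \emph{$k$th power} groups $k$ samples into one. Its \emph{$\lambda$-dilution}, for $0<\lambda\le1$, shows both observers a blank symbol with probability $1-\lambda$ and an original sample otherwise. Its \emph{$\rho$-noisy version} replaces each observation independently, with probability $\rho$, by a uniform symbol. For $\rho>0$ the noisy version is strictly positive.

\begin{lemma}\label{scale}
Let $R>0$ and fix a model $t$.

(a) The Stein exponent of the $k$th power at rate $kR$ is $k\theta_t(R)$. That of the $\lambda$-dilution at rate $\lambda R$ is $\lambda\theta_t(R)$.

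(b) The Stein exponent of the $\rho$-noisy version at rate $R$ is at most $\theta_t(R)$, and it tends to $\theta_t(R)$ as $\rho\to0$.
\end{lemma}
\begin{proof}
(a) The first claim follows by regrouping samples. For the second, a protocol on $m$ original samples can be run on the first $m$ non-blank samples among $\lceil m/\lambda+m^{2/3}\rceil$ diluted ones. Conversely, a protocol on $n$ diluted samples can be run on $\lceil\lambda n+n^{2/3}\rceil$ original ones, with the blanks placed by shared randomness. In either case, if there are too few samples, Observer 1 says so and the decision is $1$. This adds one transcript, adds $o(1)$ to $\alpha$, and does not increase $\beta$.

(b) The observers can add the noise themselves, which gives the inequality. Now fix a protocol on $m$ samples with $T\ge2$ transcripts. Its errors $\alpha(\rho),\beta(\rho)$ on the noisy pair are continuous in $\rho$. Run it on $\lfloor n\min\{1/m,R/\log T\}\rfloor$ disjoint blocks, and apply Stein's lemma \cite{ct} to the block decisions. This has rate $R$ and exponent at least
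\[
\min\Big\{\frac1m,\frac R{\log T}\Big\}\Big[(1-\alpha(\rho))\log\frac1{\beta(\rho)}-\log2\Big].
\]
Let $\rho\to0$. Then let the protocol run through a sequence that nearly attains $\theta_t(R)$.
\end{proof}

\subsection{Comparison of the Three Models}
Harris \cite{harris} explicitly associates a graph with each synchronous game. The game has a perfect strategy if and only if the 3-coloring game of the graph does. This equivalence holds for each of four classes of correlations: classical, finite-dimensional tensor-product, the closure of the latter, and commuting-operator. The third class contains all tensor-product correlations \cite{sw}, so it contains a perfect coloring strategy exactly when $\varepsilon_\otimes=0$.

Apply this equivalence to a coloring game with a quantum advantage \cite{cmnsw} and to the synchronous games obtained from \cite{mip}. It gives the following known facts, in which $p$ is uniform.
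\begin{itemize}
\item[(F1)] Some graph $G_1$ has a perfect tensor-product strategy and has $e_1:=\varepsilon_\cl>0$.
\item[(F2)] Some graph $G_2$ has a perfect commuting-operator strategy and has $e_2:=\varepsilon_\otimes>0$.
\item[(F3)] From a Turing machine one can compute a graph that has $\varepsilon_\otimes=0$ if and only if the machine halts.
\end{itemize}

\begin{theorem}\label{sep}
(a) For every $R>0$ there are finite alphabets and strictly positive $f_0,f_1$ such that
\[
\theta_\cl(R)<\theta_\otimes(R)<\theta_\co(R).
\]
(b) There are finite alphabets and strictly positive $f_0,f_1$ such that, at $R=\log3$,
\[
\Eb_\cl\le\theta_\cl<\Eb_\otimes\le\theta_\otimes<\Eb_\co\le\theta_\co .
\]
\end{theorem}
\begin{proof}
Put $\gamma_1=(e_1/4)^2/10^4$, and choose $0<\mu\le1/2$ with $\mu^2<\gamma_1$. Let $G$ be the disjoint union of $G_1$ and $G_2$. Let $p$ spread mass $1-\mu$ uniformly over $G_1$ and mass $\mu$ uniformly over $G_2$.

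Restricting a strategy to one part shows that $\varepsilon_\cl\ge e_1/4$ and $\varepsilon_\otimes\ge\mu^2e_2$. The perfect strategy on $G_1$, with a constant color on $G_2$, shows that $\bar\varepsilon_\otimes\le\mu^2$. The two perfect strategies together show that $\bar\varepsilon_\co=0$.

Put $\gamma_2=(\mu^2e_2)^2/10^4$. Take $K$ large enough for Theorem \ref{color}(b) to apply with both $\gamma_1$ and $\gamma_2$. At rate $\log3$, the coloring pair then satisfies
\begin{equation}\label{chain}
\begin{split}
\theta_\cl\le\Lambda-\gamma_1<\Lambda-\mu^2&\le\Eb_\otimes\\
\le\theta_\otimes&\le\Lambda-\gamma_2<\Lambda=\Eb_\co .
\end{split}
\end{equation}
Pass to the $\rho$-noisy version. The upper bounds on $\theta_\cl$ and $\theta_\otimes$ remain valid by Lemma \ref{scale}(b). The lower bounds on $\Eb_\otimes$ and $\Eb_\co$ come from \eqref{chernoff}, so they lose only $o(1)$ as $\rho\to0$. This proves (b).

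For (a), put $k=\lceil R/\log3\rceil$ and $\lambda=R/(k\log3)$. Consider the $\lambda$-dilution of the $k$th power of the coloring pair. By Lemma \ref{scale}(a) and \eqref{chain}, its three Stein exponents at rate $R$ are strictly increasing. By Lemma \ref{scale}(b), they remain so after a small amount of noise is added.
\end{proof}

\begin{remark}
In (b), the stronger model needs only Algorithm-B, which is one-way and treats the samples separately. It beats every protocol of the weaker model at the same rate, whatever the block length, the number of rounds, or the size of the resource. The graph $G_2$ obtained from \cite{mip} is very large, however, and the gap that we prove is very small.
\end{remark}

\subsection{Computability}
\begin{theorem}\label{uncomp}
No algorithm, given rational $f_0,f_1$ with $f_1>0$, produces a sequence of rational upper bounds converging to $\theta_\otimes(\log3)$. In particular, this exponent is not computable.
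\end{theorem}
\begin{proof}
Take the graph in (F3). By Theorem \ref{color}, the machine runs forever if and only if $\theta_\otimes(\log3)<\log(3C)$ for some integer $K\ge2$. Run the supposed algorithm for all $K$ in parallel. It would confirm this strict inequality whenever it holds for some $K$. The non-halting machines would then be recursively enumerable, which is false.
\end{proof}

\section{Conclusion and Future Work}\label{concl}
For strictly positive distributions, the three probability models give the same exponents at rate zero. At every positive rate they can give three different Stein exponents. Thus the two descriptions in Tsirelson's problem lead to different limits of inference, even when the data and the messages are classical.

We do not know whether the ratio $\theta_\co/\theta_\otimes$ is bounded. We also do not know how small the alphabets in a separating example can be, or whether the three models agree at rate zero without the positivity assumption.

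\section{Appendix}
\subsection{Three Operator Facts}
Part (a) below is the concavity of the operator geometric mean \cite{pw}, and (b) is a form of Douglas's factorization lemma. The resolvent factorization in (c) is, to our knowledge, due to \cite{openai}. We include short proofs. Write $\varphi(v)=v\log v$ and $|V|^2=V^*V$.

\begin{lemma}\label{ops}
(a) For finitely many positive $A_j\in\M_1$ and $B_j\in\M_2$,
\[
\sum_jA_j^{1/2}B_j^{1/2}\le\Big(\sum_jA_j\Big)^{1/2}\Big(\sum_jB_j\Big)^{1/2}.
\]
(b) Let $V\in\M_i$ and $V^*V=\sum_cF_c$, a finite sum of positive $F_c\in\M_i$. There are $J_c\in\M_i$ with $J_cV=F_c^{1/2}$, such that $\sum_cJ_c^*J_c$ is the projection onto the closed range of $V$.

(c) Every resource can be enlarged within its model so that the following holds. To each positive $F\in\M_i$ corresponds an operator $\Gamma(F)$ in the enlarged algebra of Observer $i$, with $|\Gamma(F)|^2=F$. For random $F$ taking finitely many values,
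\begin{equation}\label{ent}
\E\,|\Gamma(F)-\Gamma(\E F)|^2\le\E\varphi(F)-\varphi(\E F).
\end{equation}
\end{lemma}
\begin{proof}
(a) Let $L$ be the left side. Put $A=\delta+\sum A_j$ and $B=\delta+\sum B_j$, with $\delta>0$. The block matrix $\left(\begin{smallmatrix}A&L\\L&B\end{smallmatrix}\right)$ is a sum of positive ones, so $LA^{-1}L\le B$. Thus $(A^{-1/2}LA^{-1/2})^2\le A^{-1}B$. The square root is operator monotone, so $L\le A^{1/2}B^{1/2}$. Let $\delta\to0$.

(b) Define $J_cV\xi=F_c^{1/2}\xi$, and let $J_c$ vanish on the orthogonal complement of the range of $V$. The identity $\sum_c\|F_c^{1/2}\xi\|^2=\|V\xi\|^2$ shows that $J_c$ is well defined and that $\sum J_c^*J_c$ is the stated projection. Each $J_c$ commutes with every unitary in the commutant of $\M_i$, so $J_c\in\M_i$.

(c) In the classical model, take $\Gamma(F)=F^{1/2}$ and use the scalar inequality $(\sqrt v-\sqrt w)^2\le v\log(v/w)-v+w$.

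In the other two models, let $\mathcal L=L^2(0,\infty)$ and define $\Gamma_0(F):\Hs\to\mathcal L\otimes\Hs$ by
\[
(\Gamma_0(F)\xi)(u)=F(F+u)^{-1}\xi .
\]
Since $\int_0^\infty v^2(v+u)^{-2}du=v$, we have $|\Gamma_0(F)|^2=F$. Put $\bar F=\E F$, $D=F-\bar F$, $Q=(F+u)^{-1}$ and $\bar Q=(\bar F+u)^{-1}$. The resolvent identity gives
\[
FQ-\bar F\bar Q=uQD\bar Q,\qquad Q=\bar Q-\bar QD\bar Q+\bar QDQD\bar Q .
\]
Since $u^2Q^2\le uQ$ and $\E D=0$,
\[
\E|FQ-\bar F\bar Q|^2\le u\,\E[\bar QDQD\bar Q]=u(\E Q-\bar Q).
\]
Integrating over $u$ gives \eqref{ent} for $\Gamma_0$, because
\[
\varphi(v)=\int_0^\infty\Big[\frac v{1+u}-1+\frac u{v+u}\Big]du .
\]
Finally, give each observer a private copy of $\mathcal L$ in a fixed state, and identify $F$ with $1\otimes F$. Fix a unitary $U:\mathcal L\otimes\mathcal L\to\mathcal L$, and set $\Gamma(F)=(U\otimes1)(1\otimes\Gamma_0(F))$. This operator commutes with $1\otimes\M_i'$, where $\M_i'$ is the commutant. It therefore lies in the enlarged algebra $B(\mathcal L)\bar\otimes\M_i$, and it inherits both properties of $\Gamma_0$.
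\end{proof}

\subsection{From a Transcript to a Strategy}
An \emph{$n$-fold strategy} is a resource with measurements $(M^x_a)_a$ in $\M_1$ and $(N^{x'}_b)_b$ in $\M_2$, for $x,x'\in X^n$ and $a,b\in\mathbb Z_3^n$. All coordinates of $x$ and $x'$ are independent with distribution $p$. Let $\ell_i$ be the indicator of a loss in coordinate $i$. Put $\ell_I=\sum_{i\in I}\ell_i$ and $\ell=\sum_{i=1}^n\ell_i$. We write $W_n$ for the product of the weights $W$ over the coordinates, so that $W_n\ge2^\ell$.

For a transcript with operators $A_{x,a}$ and $B_{x',b}$, define
\begin{align*}
d&=\E_x\sum_a\ev{A_{x,a}B_{x,a}},\\
v&=\E_x\sum_{a,b}\ev{A_{x,a}B_{x,b}},\\
w&=\E_{x,x'}\sum_{a,b}W_n\,\ev{A_{x,a}B_{x',b}}.
\end{align*}

\begin{lemma}\label{extract}
If $d>0$, there is an $n$-fold strategy on the same resource with $\E\,2^{-\ell}\ge d^6/(v^2w)$.
\end{lemma}
\begin{proof}
Put $\bar A_x=\sum_aA_{x,a}$ and $\bar B_x=\sum_bB_{x,b}$. Put also $U_1=\E_x\bar A_x^{1/2}$ and $U_2=\E_x\bar B_x^{1/2}$. Since $0\le A_{x,a}B_{x,a}\le1$, Lemma \ref{ops}(a) and H\"older's inequality give
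\[
d\le\E_x\ev{(\bar A_x\bar B_x)^{1/2}}\le\big(\E_x\ev{(\bar A_x\bar B_x)^{1/4}}\big)^{2/3}v^{1/3}.
\]
Apply Lemma \ref{ops}(a) again, now to $p(x)\bar A_x^{1/2}$ and $p(x)\bar B_x^{1/2}$:
\[
\E_x\ev{(\bar A_x\bar B_x)^{1/4}}\le\ev{(U_1U_2)^{1/2}}\le\ev{U_1U_2}^{1/2}.
\]
Together these give
\begin{equation}\label{overlap}
\ev{U_1U_2}\ge d^3/v .
\end{equation}

By Lemma \ref{ops}(b), there are $J_{x,a}\in\M_1$ with $J_{x,a}\bar A_x^{1/2}=A_{x,a}^{1/2}$. They satisfy $\sum_a|J_{x,a}|^2\le1$ and $\sum_aJ_{x,a}^*A_{x,a}^{1/2}=\bar A_x^{1/2}$. Define $J'_{x',b}\in\M_2$ in the same way. Then
\[
\ev{U_1U_2}=\E_{x,x'}\sum_{a,b}\big\langle J_{x,a}J'_{x',b}\psi,\ A_{x,a}^{1/2}B_{x',b}^{1/2}\psi\big\rangle .
\]
By Cauchy--Schwarz with the weights $W_n$,
\[
\ev{U_1U_2}^2\le w\;\E_{x,x'}\sum_{a,b}W_n^{-1}\ev{|J_{x,a}|^2|J'_{x',b}|^2}.
\]
Complete $(|J_{x,a}|^2)_a$ and $(|J'_{x',b}|^2)_b$ to measurements by adding the missing positive operator to one outcome. This cannot decrease the right side. The claim now follows from $W_n^{-1}\le2^{-\ell}$ and \eqref{overlap}.
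\end{proof}

\subsection{Parallel Repetition}
Bounds of the following kind are known for the tensor-product model \cite{cs,jpy,openai}, and for anchored games in the commuting-operator model \cite{lin}. We need one form that covers all three models and counts the losses. The proof follows the usual conditioning method, which goes back to Raz.

\begin{lemma}\label{rep}
If $0<\varepsilon\le\varepsilon_t$, every $n$-fold strategy in model $t$ has $\E\,2^{-\ell}<e^{-n\varepsilon^2/500}$.
\end{lemma}
\begin{proof}
Put $\kappa=\varepsilon^2/500$, and suppose that $\E2^{-\ell}\ge e^{-\kappa n}$.

\emph{Conditioning.} Start with $I=\varnothing$. While some $i\notin I$ has $\E[2^{-\ell_I}\ell_i]>\frac\varepsilon4\E2^{-\ell_I}$, add it to $I$. Each step multiplies $\E2^{-\ell_I}$ by at most $e^{-\varepsilon/8}$, and this quantity never falls below $e^{-\kappa n}$. So the process stops with $|I|\le8\kappa n/\varepsilon\le n/2$. Writing $P=\E2^{-\ell_I}$, we have
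\begin{gather}
\E[2^{-\ell_I}\ell_i]\le\varepsilon P/4\quad(i\notin I),\label{greedy}\\
\log(9^{|I|}/P)\le|I|\log9+\kappa n\le\varepsilon n/25.\label{budget}
\end{gather}
Number the coordinates outside $I$ as $1,\dots,k$, where $k\ge n/2$.

Let $r=(x_I,a_I,x'_I,b_I)$ and $\nu(r)=p(x_I)p(x'_I)2^{-\ell_I}$. The total mass of $\nu$ is at most $9^{|I|}$. For fixed $r$, let $F$ be the sum of $M^x_a$ over all $a$ extending $a_I$. It is a function of $x_1,\dots,x_k$, and $0\le F\le1$. Put $F_i=\E[F\mid x_1,\dots,x_i]$. Define $F_{i,c}$ in the same way with the extra restriction $a_i=c$, so that $F_i=\sum_cF_{i,c}$. Define $F'_i$ and $F'_{i,c}$ from $N^{x'}_b$. Then $P=\sum_r\nu(r)\ev{F_0F'_0}$.

\emph{A strategy for one coordinate.} Enlarge the resource as in Lemma \ref{ops}(c), and fix $i\le k$. Give $\omega=(r,x_{<i},x'_{<i})$ the weight $m(\omega)=\nu(r)p(x_{<i})p(x'_{<i})/P$. Give each observer a register holding $\omega$, with the diagonal algebra. Define
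\begin{align*}
\Psi_i&=\sum_\omega\sqrt{m(\omega)}\,e_\omega\otimes e_\omega\otimes\Gamma(F_{i-1})\Gamma(F'_{i-1})\psi,\\
\Psi_i^{x_ix'_i}&=\sum_\omega\sqrt{m(\omega)}\,e_\omega\otimes e_\omega\otimes\Gamma(F_{i})\Gamma(F'_{i})\psi .
\end{align*}
Since $x$ and $x'$ are independent, $\Psi_i$ is a unit vector.

Apply Lemma \ref{ops}(b) to $V=\Gamma(F_i)$, and add the complementary projection to one outcome. For each $\omega$ and $x_i$, this gives a measurement $(\hat M_c)_c$ with $\Gamma(F_i)^*\hat M_c\Gamma(F_i)=F_{i,c}$. Define $(\hat N_{c'})_{c'}$ in the same way. These measurements, controlled by the registers and applied to $\Psi_i$, form a strategy in model $t$ for one copy of the game, with questions $x_i,x_i'$.

Let $L^{x_ix'_i}$ be the sum of $\hat M_c\hat N_{c'}$ over the losing pairs of colors, so that $0\le L^{x_ix'_i}\le1$. By construction and \eqref{greedy},
\[
\E\big\|(L^{x_ix_i'})^{1/2}\Psi_i^{x_ix'_i}\big\|^2=\E[2^{-\ell_I}\ell_i]/P\le\varepsilon/4 .
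\]
Put $\Delta_i=\E\|\Psi_i^{x_ix'_i}-\Psi_i\|^2$. The strategy loses with probability $\E\|(L^{x_ix_i'})^{1/2}\Psi_i\|^2\ge\varepsilon$. The triangle inequality gives $\sqrt\varepsilon\le\sqrt\varepsilon/2+\sqrt{\Delta_i}$, so $\Delta_i\ge\varepsilon/4$. Summing over $i$,
\begin{equation}\label{lower}
\sum_{i=1}^k\Delta_i\ge\varepsilon n/8 .
\end{equation}

\emph{An upper bound on the same sum.} Write
\begin{multline*}
\Gamma(F_i)\Gamma(F_i')-\Gamma(F_{i-1})\Gamma(F'_{i-1})
=[\Gamma(F_i)-\Gamma(F_{i-1})]\Gamma(F'_i)\\+\Gamma(F_{i-1})[\Gamma(F'_i)-\Gamma(F'_{i-1})].
\end{multline*}
Use the independence of $x$ and $x'$, and apply \eqref{ent} conditionally on the earlier questions. This gives
\begin{multline*}
\Delta_i\le\frac2P\sum_r\nu(r)\big\langle[\E\varphi(F_i)-\E\varphi(F_{i-1})]F'_0\\
+F_0[\E\varphi(F'_i)-\E\varphi(F'_{i-1})]\big\rangle .
\end{multline*}
The sum over $i$ telescopes. We have $\varphi(F_k)\le0$ and $\varphi(F'_k)\le0$. Also $\varphi(F_0)F'_0+F_0\varphi(F'_0)=\varphi(F_0F'_0)$, since $F_0$ and $F_0'$ commute. Hence
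\[
\sum_{i=1}^k\Delta_i\le\frac2P\sum_r\nu(r)\ev{-\varphi(F_0F'_0)}\le2\log\frac{\sum_r\nu(r)}P .
\]
The last step is Jensen's inequality for $-\varphi$, applied to the normalized $\nu$-mixture of the spectral measures of $F_0F_0'$. By \eqref{budget}, the right side is at most $2\varepsilon n/25$. This contradicts \eqref{lower}.
\end{proof}

\subsection{Proof of Theorem \ref{color}(b)}
\begin{proof}
Suppose that $\theta_t(\log3)>\Lambda-\gamma$. Then for infinitely many $n$ there is a protocol in model $t$ with
\[
T_n\le3^ne^{\gamma n},\qquad\alpha_n\le\tfrac12,\qquad\beta_n\le(3C)^{-n}e^{\gamma n}.
\]
Let $\tau$ range over the transcripts labeled $0$, and let $d_\tau,v_\tau,w_\tau$ be the quantities in Lemma \ref{extract}. The definitions of $f_0$ and $f_1$ give
\begin{align}
\sum_\tau d_\tau&=3^n(1-\alpha_n)\ge3^n/2,\label{sumd}\\
\sum_\tau w_\tau&=(9C)^n\beta_n\le3^ne^{\gamma n}.\label{sumw}
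\end{align}

We next bound $\sum_\tau v_\tau$. Let $u(x,a,b)\in[0,1]$ be the probability of deciding $0$ on the observations $(x,a)$ and $(x,b)$. For these observations $W_n=K^{j}$, where $j$ is the Hamming distance between $a$ and $b$. Keep only the terms with $x=x'$ in \eqref{sumw}, and use $p(x)\ge q^{-n}$. This gives
\[
\E_x\sum_{a,b}uK^j\le(3qe^\gamma)^n .
\]
Put $s=\gamma/q\in(0,1)$. Then $q^s\le e^\gamma$, and the assumption on $K$ says that $2K^{-s}\le\gamma$. Since $u\le u^s$, H\"older's inequality gives
\begin{align}
\sum_\tau v_\tau&\le\Big(\E_x\sum_{a,b}uK^j\Big)^s\Big(\sum_{a,b}K^{-js/(1-s)}\Big)^{1-s}\nonumber\\
&\le(3qe^\gamma)^{ns}\big(3(1+2K^{-s})\big)^{n(1-s)}\le3^ne^{3\gamma n}.\label{sumv}
\end{align}

Consider the three conditions
\[
d_\tau\ge\tfrac18e^{-\gamma n},\qquad w_\tau\le8e^{\gamma n}d_\tau,\qquad v_\tau\le8e^{3\gamma n}d_\tau .
\]
The transcripts that violate any one of them contribute at most $3^n/8$ to $\sum_\tau d_\tau$. This follows from the bound on $T_n$, from \eqref{sumw} and from \eqref{sumv}, respectively. By \eqref{sumd}, some transcript satisfies all three conditions. Lemma \ref{extract} turns it into an $n$-fold strategy in model $t$ with
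\[
\E\,2^{-\ell}\ge8^{-3}e^{-7\gamma n}d_\tau^3\ge8^{-6}e^{-10\gamma n}.
\]
Lemma \ref{rep} gives $\E\,2^{-\ell}<e^{-20\gamma n}$. For large $n$ this is a contradiction.
\end{proof}

\end{document}
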